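\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\vol}{\operatorname{vol}}

\title{One Column at a Time: A Short Proof of Preferential Attachment Bias\\
in Graph Convolutional Network Link Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Convolutional Networks (GCNs) are a standard tool for recommending links,
so their tendency to favor well-connected people matters. Subramonian, Sagun,
and Sun made this tendency precise: inside a social group, the expected score of
a link is proportional to the geometric mean of the within-group degrees of its
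endpoints, up to an explicit error. Their proof estimates a power of the graph
filter entry by entry. In this paper, we treat a whole column of that power with
a single identity. The resulting proof is self-contained and needs no Jacobians,
no eigenbasis expansion, no binomial expansion, and no case distinction. It also
gives a stronger bound: the cost of links between groups is linear rather than
exponential in the depth, and an operator norm replaces a sum over all nodes. On
a simple two-group network, our error bound tends to zero as the groups grow,
while the original bound always exceeds the main term.
\end{abstract}

\section{Introduction}

Link prediction (LP) with a GCN \citep{kipf} commonly scores a pair of nodes by
the inner product of their representations. If these scores rise with degree,
then recommendations flow to people who already have many links, as in
preferential attachment (PA) \citep{barabasi}. The main theorem of
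\citet[Theorem 4.3]{sss} establishes such a bias within social groups for the
symmetric normalized filter $P$, under a random model of ReLU activations. It is
the basis for their study of within-group fairness.

In this paper, we give a simpler proof of that theorem. The original argument
approximates each entry of $P^L$, where $L$ is the number of layers, and then
adds up the errors. However, node $i$ sees $P^L$ only through the column
$P^Le_i$. We subtract from this column its expected profile, a multiple of the
square-root-degree vector of the group of $i$. What remains is a sum of $L+1$
vectors: one for incomplete mixing inside the group, and one per layer for links
that leave the group. Each can be bounded on inspection.

Keeping the column intact also improves the result. For example, take two
research communities of $m$ people each, where everyone works with their whole
community and with one outsider. The groups are well mixed and well separated,
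yet for natural features the original error bound is at least eight times the
predicted score, for every $m$. Ours is $O(m^{-1/2})$ times that score at any
fixed depth.

We make three contributions:
\begin{enumerate}
\item We prove the PA theorem from its original assumptions, using none of the
original lemmas (\S\ref{sec:sym}, \S\ref{sec:proofs}).
\item With no extra argument, we obtain an error bound that is never larger than
the original and can be smaller by an unbounded factor (\S\ref{sec:sym},
\S\ref{sec:example}).
\item We identify the only use of independence, and show that the theorem must
be read, as its original proof reads it, for two distinct nodes
(\S\ref{sec:assumptions}).
\end{enumerate}

\section{Related Work}
\label{sec:related}

\paragraph{Degree Bias in Link Prediction}
\citet{zhao} show that inner-product scores favor high-degree nodes in the limit
of infinitely many rounds of symmetric normalized propagation. \citet{sss} treat
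finite depth, ReLU layers, and groups that are linked to one another. Theirs is
the closest work to ours, and the only proof of their theorem that we know. We
keep their model and their plan of comparing the graph with the disjoint union
of its groups, and we replace the calculations that carry out this plan
(cf.\ \S\ref{sec:comparison}).

\paragraph{Path Models of ReLU Networks}
Treating the paths of a ReLU network as randomly activated is an idea of
\citet{choromanska}, which \citet{xu} applied to the Jacobians of GCNs. It is
also well known that a ReLU network without biases equals its Jacobian applied
to its input \citep[e.g.,][]{srinivas}. We therefore average the output
directly, without differentiating.

\paragraph{Mixing and Oversmoothing}
The eigenbasis analysis of random walks is classical \citep{lovasz}, as is the
observation that a nearly decomposable chain first mixes inside its blocks
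\citep{simon}. Euclidean bounds for mixing inside a cluster appear in graph
clustering \citep[e.g.,][]{peng}. \citet{oono} study oversmoothing through the
contraction of the filter on the orthogonal complement of the
square-root-degree vectors. We use this contraction for one vector in one group.

\paragraph{Stability of Graph Filters}
Telescoping a difference of matrix powers is a standard device.
\citet[Lemma 3]{levie} use it for spectral filters, and \citet{kenlay} apply
that lemma to linearized GCNs under edge rewiring. We borrow the device, with
the deletion of all links between groups as the perturbation. None of these
tools is new; our contribution is the short route they give to the PA theorem,
and the sharper bound that results.

\section{Preliminaries}
\label{sec:prelim}

Let $\mathcal G$ be an undirected graph on a set $\mathcal V$ of $n$ nodes, with
a self-loop of positive weight at each node. Write $A$ for its adjacency matrix,
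$D$ for the diagonal matrix of row sums of $A$, and $P=D^{-1/2}AD^{-1/2}$. The
symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm
of a matrix, and $e_i$ is the standard basis vector of node $i$.

Given features $s_i^{(0)}=x_i\in\R^d$, an $L$-layer GCN computes
\[
s_i^{(l)}=\sigma^{(l)}\Big(\sum_{k\in\mathcal V}P_{ik}W^{(l)}s_k^{(l-1)}\Big),
\qquad l=1,\dots,L,
\]
where $\sigma^{(l)}$ is ReLU for $l<L$ and the identity for $l=L$. We abbreviate
$s_i=s_i^{(L)}$. The LP score of a pair is $f_{LP}(s_i,s_j)=s_i^\top s_j$. Put
$\alpha_k=W^{(L)}\cdots W^{(1)}x_k$, and let $M$ be the matrix with columns
$\alpha_k$, $k\in\mathcal V$.

A ReLU multiplies its input by a gate that is $0$ or $1$. Multiplying out the
layers thus gives
\begin{equation}
\label{eq:paths}
s_i=\sum_{p\to i}Z_p\,c_p .
\end{equation}
Here $p$ runs over the paths of the computation graph from an input coordinate
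to an output coordinate of node $i$. The activation $Z_p\in\{0,1\}$ is the
product of the gates on $p$. The vector $c_p$ is what $p$ contributes when it is
active, and depends only on the graph, weights, and features.

We adopt the model of \citet{sss}, in which the $c_p$ are fixed and the $Z_p$
are random:
\begin{itemize}
\item[(A1)] Every path into node $i$ is active with probability $\rho(i)$.
\item[(A2)] For $i\ne j$, the activations of the paths into $i$ are independent
of those of the paths into $j$.
\end{itemize}
Their formulation also carries a Taylor remainder of mean zero. Including it
changes nothing below (cf.\ \S\ref{sec:assumptions}).

\section{Theoretical Analysis}
\label{sec:theory}

We first express an expected representation through one column of $P^L$
(Lemma~\ref{lem:mean}). We then approximate that column (Lemma~\ref{lem:column})
and take an inner product (Theorem~\ref{thm:main}). The three proofs appear in
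full in \S\ref{sec:proofs}.

\begin{lemma}
\label{lem:mean}
Under (A1), $\E[s_i]=\rho(i)\,MP^Le_i$ for every node $i$.
\end{lemma}

Next, partition $\mathcal V$ into social groups, each inducing a connected
subgraph. Let $\hA$ be obtained from $A$ by deleting all links between groups,
and let $\hD$ be its degree matrix. We fix one group $S$ and write
$\vol(S)=\sum_{k\in S}\hD_{kk}$.

\subsection{Symmetric Normalized Filter}
\label{sec:sym}

Let $\hP=\hD^{-1/2}\hA\hD^{-1/2}$ and $\Xi=P-\hP$. The matrix $\hP$ has one
diagonal block per group. If the block of $S$ has eigenvalues
$1=\lambda_1\ge\dots\ge\lambda_{|S|}$, set
$\lambda=\max\{\lambda_2,|\lambda_{|S|}|\}$, with $\lambda=0$ when $|S|=1$.
Define the unit vector $v\in\R^n$ by
\[
v_k=\sqrt{\hD_{kk}/\vol(S)}\quad(k\in S),\qquad v_k=0\quad(k\notin S).
\]

\begin{lemma}
\label{lem:column}
For every $i\in S$, we have $\|P^Le_i-v_iv\|\le\lambda^L+L\|\Xi\|$.
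\end{lemma}

Together, the lemmas place $\E[s_i]$ near $\rho(i)\,v_iMv$. The vector $Mv$ is
common to the whole group, and $v_i$ is proportional to $\sqrt{\hD_{ii}}$. This
is the origin of the PA bias.

\begin{theorem}
\label{thm:main}
Assume (A1) and (A2), and let $i,j\in S$ be distinct nodes with
$\rho(i)=\rho(j)=\rho$. Put
\[
C_1=\Big\|\sum_{k\in S}\frac{\sqrt{\hD_{kk}}}{\vol(S)}\,\alpha_k\Big\|,
\qquad C_0=\rho^2C_1^2,
\qquad \delta=\big(\lambda^L+L\|\Xi\|\big)\|M\|.
\]
Then
\begin{equation}
\label{eq:main}
\Big|\E[f_{LP}(s_i,s_j)]-C_0\sqrt{\hD_{ii}\hD_{jj}}\Big|
\le\rho^2\Big(\sqrt{\hD_{ii}}+\sqrt{\hD_{jj}}\Big)C_1\delta+\rho^2\delta^2 .
\end{equation}
Moreover, $\delta\le\zeta_sC_2$, where
\[
\zeta_s=\lambda^L+\sum_{l=1}^L\binom Ll\|\Xi\|^l\|\hP\|^{L-l},
\qquad C_2=\sum_{k\in\mathcal V}\|\alpha_k\| .
\]
Hence the left side of \eqref{eq:main} is also at most
\begin{equation}
\label{eq:original}
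\zeta_s\rho^2\Big(\sqrt{\hD_{ii}}+\sqrt{\hD_{jj}}\Big)C_1C_2
+\zeta_s^2\rho^2C_2^2 .
\end{equation}
\end{theorem}

The bound \eqref{eq:original} is exactly Theorem 4.3 of \citet{sss}, whose
$S^{(b)}$, $\lambda^{(b)}$, $\Xi^{(0)}$, and $\overline\rho_s(b)$ are our $S$,
$\lambda$, $\Xi$, and $\rho$. Informally, if the group mixes quickly (small
$\lambda$) and the groups are well separated (small $\|\Xi\|$), then expected
scores inside the group follow the geometric mean of the within-group degrees.

\subsection{A Two-Group Network}
\label{sec:example}

To compare the two error bounds, join two cliques of $m\ge2$ nodes, with unit
self-loops, by a perfect matching with permutation matrix $\Pi$. The cliques are
the groups. Then $\hD=mI$, $\lambda=0$, and $\Xi=(\Pi-\hP)/(m+1)$. Thus
$\|\Xi\|=2/(m+1)$, attained at the vector that is $1$ on one clique and $-1$ on
the other.

Let all the $\alpha_k$ be unit vectors, equal to one another on $S$. Then
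$C_1=m^{-1/2}$, $C_2=2m$, and $\|M\|\le\sqrt{2m}$. The main term is $\rho^2$,
and both error bounds have the form $\rho^2(2t+t^2)$, with
\[
t=\zeta_sC_2\ge\frac{4Lm}{m+1}\ge2\ \text{ in \eqref{eq:original}},
\qquad
t=\delta\le L\sqrt{8/m}\ \text{ in \eqref{eq:main}}.
\]
So \eqref{eq:original} is never below $8\rho^2$, whereas the bound in
\eqref{eq:main} tends to $0$ as $m\to\infty$ with $L$ fixed.

\section{Conclusion}

The within-group PA theorem follows from linearity of expectation, one identity
for a column of $P^L$, and the Cauchy--Schwarz inequality. This proof is shorter
than the original and yields a smaller error. We have addressed only the
symmetric filter and the random activation model. A natural next question is how
much of the bound survives for the actual gates of a trained network.

\section*{Impact Statement}

A proof that is easy to check may help those who audit recommender systems to
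see when degree bias should be expected. The theorem concerns an idealized model
of activations, so it cannot show that a deployed system is fair or unfair. This
work uses no data.

\clearpage
\appendix
\begin{center}\Large\textbf{Supplementary Text}\end{center}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:mean}}

\begin{proof}
By \eqref{eq:paths} and (A1), $\E[s_i]=\rho(i)\sum_{p\to i}c_p$. This sum is the
output at $i$ when every gate equals $1$. In that case layer $l$ maps the matrix
$H$ whose columns are the representations to $W^{(l)}HP$, so the output at $i$
is $MP^Le_i$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:column}}

\begin{proof}
The matrices $P$ and $\hP$ are symmetric and similar to the stochastic matrices
$D^{-1}A$ and $\hD^{-1}\hA$, so $\|P\|=\|\hP\|=1$. Also $\hP v=v$, because
$\hA\mathbf 1_S=\hD\mathbf 1_S$ for the indicator vector $\mathbf 1_S$ of $S$.
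Therefore
\begin{equation}
\label{eq:identity}
P^Le_i-v_iv=\hP^L(e_i-v_iv)+\sum_{l=0}^{L-1}P^{L-1-l}\,(P-\hP)\,\hP^le_i ,
\end{equation}
since the sum telescopes to $P^Le_i-\hP^Le_i$. Each of its $L$ terms has norm at
most $\|\Xi\|$. The vector $e_i-v_iv$ has norm at most $1$, is supported on $S$,
and is orthogonal to $v$. On the invariant subspace of vectors with the last two
properties, $\hP$ is symmetric with eigenvalues
$\lambda_2,\dots,\lambda_{|S|}$, and so has norm $\lambda$. Hence
$\|\hP^L(e_i-v_iv)\|\le\lambda^L$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
For $u\in\{i,j\}$, put
\[
y_u=MP^Le_u,\qquad
a_u=v_uMv=\sqrt{\hD_{uu}}\sum_{k\in S}\frac{\sqrt{\hD_{kk}}}{\vol(S)}\,\alpha_k .
\]
Then $\|a_u\|=\sqrt{\hD_{uu}}\,C_1$ and
$\rho^2a_i^\top a_j=C_0\sqrt{\hD_{ii}\hD_{jj}}$. By (A2) and
Lemma~\ref{lem:mean}, $\E[s_i^\top s_j]=\rho^2y_i^\top y_j$. By
Lemma~\ref{lem:column}, $\|y_u-a_u\|\le\delta$. Thus
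\[
|y_i^\top y_j-a_i^\top a_j|
=|(y_i-a_i)^\top y_j+a_i^\top(y_j-a_j)|
\le\delta\,(\|a_j\|+\delta)+\|a_i\|\,\delta ,
\]
and multiplying by $\rho^2$ gives \eqref{eq:main}. Finally, $L\|\Xi\|$ is the
$l=1$ term of the sum in $\zeta_s$, and
$\|Mz\|\le\sum_k|z_k|\,\|\alpha_k\|\le C_2$ for every unit vector $z$. So
$\delta\le\zeta_sC_2$.
\end{proof}

\section{Comparison to the Original Proof}
\label{sec:comparison}

The table lists the steps in Appendices A.1--A.3 of \citet{sss} and what takes
their place.

\begin{center}
\small
\begin{tabular}{p{0.17\textwidth}p{0.42\textwidth}p{0.31\textwidth}}
\toprule
\textbf{Step} & \textbf{Original proof} & \textbf{This proof}\\
\midrule
Nonlinearity & Taylor expansion, Jacobians as sums over walks, and their
expectations & Linearity of expectation in \eqref{eq:paths}\\
\addlinespace
Mixing in $S$ & Eigenbasis expansion of each entry, Cauchy--Schwarz over the
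eigenvectors, and orthonormality & First term of \eqref{eq:identity}\\
\addlinespace
Links between groups & Expansion of $(\hP+\Xi)^L$ into $2^L$ products
& Other $L$ terms of \eqref{eq:identity}\\
\addlinespace
Cases & Entries inside and outside $S$ & None\\
\addlinespace
Score & Four products of sums, with $2n$ scalar errors
& Two products, with two vector errors\\
\bottomrule
\end{tabular}
\end{center}

We use one fact that the original proof does not, namely $\|P\|=1$, and it is
needed only for the improvement. With the trivial estimate $\|P\|\le1+\|\Xi\|$
instead, the sum in \eqref{eq:identity} has norm at most $(1+\|\Xi\|)^L-1$, which
equals the binomial sum in $\zeta_s$.

\section{Role of the Assumptions in Theorem \ref{thm:main}}
\label{sec:assumptions}

This section matches our statement with the original one. The proofs in
\S\ref{sec:proofs} do not depend on it.

\paragraph{Taylor Remainder}
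\citet{sss} write $s_i=\sum_k[\partial s_i/\partial x_k]\,x_k+\xi_i$, compute the
derivative of each ReLU as its gate, and assume $\E[\xi_i]=0$. By the chain
rule, their first-order term is the right side of \eqref{eq:paths}, so $\xi_i$
vanishes when the gates are those of the forward pass. One may nevertheless add
to \eqref{eq:paths} any mean-zero $\xi_i$ determined by the activations of the
paths into $i$. This affects neither $\E[s_i]$ nor the independence of $s_i$ and
$s_j$, so our proofs apply unchanged. They also apply if all paths along the
same walk in $\mathcal G$ share one activation, since we assume no independence
among paths into the same node.

\paragraph{Independence}
We use (A2) only to write $\E[s_i^\top s_j]=\E[s_i]^\top\E[s_j]$, which is also
the first step in the original proof of the theorem. In general,
\[
\E[s_i^\top s_j]=\E[s_i]^\top\E[s_j]+\operatorname{tr}\operatorname{Cov}(s_i,s_j).
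\]
Hence, without (A2), and also for $i=j$, Theorem~\ref{thm:main} holds once this
trace is subtracted from the expected score.

\paragraph{Distinct Nodes}
The original statement does not say that $i\ne j$, but its appeal to
independence requires this, and the conclusion can fail for $i=j$. Indeed, let
the $Z_p$ be mutually independent with mean $\rho$, and let $c_p\ne0$ for some
path into $i$. Then
\[
\E[f_{LP}(s_i,s_i)]
=\rho^2\Big\|\sum_{p\to i}c_p\Big\|^2+\rho(1-\rho)\sum_{p\to i}\|c_p\|^2 ,
\]
which has order $\rho$ as $\rho\to0$. Both $C_0\hD_{ii}$ and \eqref{eq:original}
are constant multiples of $\rho^2$, so the uncorrected inequality is false for
small $\rho>0$.

\end{document}
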